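# CONVERGENCE EXPONENTS OF MULTIVARIATE ARRIVAL RATE ESTIMATION BY POLYHEDRAL AND SUM-OF-SQUARES SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arrival rate of a Poisson process in $d\ge2$ variables can be estimated by maximizing the likelihood over splines whose pieces carry a tractable certificate of nonnegativity. The statistical price of the certificate is determined for uniform meshes, exact arrivals, and smooth rates that are nonnegative on $\mathbb R^d$, with no assumption on their zeros. Write the worst-case squared Hellinger risk at exposure $\nu$, on the best mesh with at most $\nu$ cells, as $\nu^{-\alpha/(\alpha+d)}$. The supremum of $\alpha$ over all orders of smoothness and all spline degrees is $3$ for polyhedral certificates. For weighted sums of squares it is $8$ if $d=2$ and $7$ if $d\ge3$, and no fixed semidefinite representable cone of pieces does better. Up to a logarithmic factor, the Bernstein basis estimator is minimax optimal exactly for rates with at most three derivatives, whereas the sum-of-squares estimator of degree four or more remains optimal at least up to five. The main step is a bound on the dimension of the set where a nonnegative polynomial is locally far from a sum of squares.

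## 1. Introduction

The arrival rate of a non-homogeneous Poisson process is nonnegative, and in many applications it vanishes at certain times or locations. A likelihood-based estimator must therefore be optimized over nonnegative functions. For univariate splines this can be done exactly by semidefinite programming [1]. For multivariate splines, Papp and Alizadeh [12] proposed to require that every piece belong to a tractable cone of nonnegative polynomials. They considered polyhedral cones and cones of weighted-sum-of-squares (WSOS) polynomials, and proved that both give splines that are dense among nonnegative continuous functions.

Density does not distinguish the two approaches, nor does it tell how much accuracy either of them gives up. The known quantitative results do not settle this question. Degree bounds for sum-of-squares certificates, such as those in [4], concern increasing degree rather than mesh refinement. Fast approximation rates for sum-of-squares models of probability densities [15] assume that the target is a sum of squares of smooth functions. That holds under nondegeneracy conditions on the zeros [11], but fails in general [6].

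This paper answers the question with no assumption on the zeros. For rates with $s$ derivatives, the best possible squared Hellinger risk is $\nu^{-s/(s+d)}$, up to a logarithm. We show that each type of certificate imposes a ceiling on the smoothness that the estimator can exploit:

| Cone of the pieces | $d=2$ | $d\ge3$ |
|---|---|---|
| polyhedral | $3$ | $3$ |
| WSOS, or any semidefinite representable cone | $8$ | $7$ |
| all nonnegative polynomials | none | none |

The Bernstein cone reaches the first ceiling. The WSOS cones come arbitrarily close to the second when the degree and the smoothness are large enough. Throughout, the meshes are uniform, the arrivals are exact, and the rate is the restriction of a smooth nonnegative function on $\mathbb R^d$.

The numbers come from the smallest cases in which nonnegative polynomials need not be sums of squares. These are sextics in two variables and quartics in three, and $8=6+2$, $7=4+3$. The lower bounds follow quickly from a theorem of Scheiderer [16]. Most of the work goes into showing that no arrangement of degenerate zeros is worse.

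The paper is organized as follows. Section 2 states the result on estimation and reduces it to an approximation problem. Section 3 states the approximation theorem, and proves its lower bounds and the cases of low smoothness. Section 4 gives a local estimate in two variables. In Section 5 a slicing method carries estimates from lines and planes to all dimensions, which completes the proof.

## 2. Maximum likelihood estimation with vanishing arrival rates

Let $d\ge2$ and $\Delta=[0,1]^d$. For an integer $s\ge1$, let $\mathcal F_s$ be the set of nonnegative $C^s$ functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by one in absolute value. We observe the arrivals $x_1,\dots,x_N$ of a Poisson process on $\Delta$ with rate $\nu\lambda$, where $\lambda\in\mathcal F_s$ and the exposure $\nu\ge3$ is known. The loss is
$$H^2(g,\lambda)=\int_\Delta(\sqrt g-\sqrt\lambda)^2\le\|g-\lambda\|_1 .$$

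Consider polynomials of degree at most $m$ in each variable. Let $\mathcal B_m$ be the cone generated by their Bernstein basis. Let $\Sigma_m$ be the WSOS cone generated by those of them that have the form
$$p(x)^2\prod_{i=1}^dx_i^{a_i}(1-x_i)^{b_i},\qquad a_i,b_i\in\{0,1\}.$$
A closed convex cone $\Sigma$ of such polynomials is *admissible* if it contains $\mathcal B_m$ and its members are nonnegative on $\Delta$. Both $\mathcal B_m$ and $\Sigma_m$ are admissible, and $\Sigma_m$ is semidefinite representable, that is, a linear image of the solution set of a linear matrix inequality [12, Theorem 4].

Divide $\Delta$ into $n^d$ cells of side $h=1/n$. Let $\mathcal P(\Sigma,n)$ be the cone of tensor product splines of degree $m$ with simple knots whose pieces, scaled to $\Delta$, belong to $\Sigma$. It contains the B-splines $B_j$ [12, Theorem 8], which we normalize to sum to one. The estimator $\hat\lambda$ is any measurable maximizer over $\mathcal P(\Sigma,n)$ of
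$$\mathcal L(g)=\frac1\nu\sum_{i=1}^N\ln g(x_i)-\int_\Delta g .$$
Its risk on the best mesh is
$$R(\Sigma,s)=\min_{n^d\le\nu}\ \sup_{\lambda\in\mathcal F_s}\mathbb E\,H^2(\hat\lambda,\lambda).$$
Positive constants $c,C$ may depend on $d$, $s$, $\Sigma$ and other fixed parameters, but not on $n$, $\nu$ or $\lambda$. Put
$$\alpha_2=8,\qquad\alpha_d=7\quad(d\ge3).$$

**Theorem 1.** *Let $\Sigma$ be admissible.*

*(a) For every $s$ we have $R(\Sigma,s)\ge c(\nu\ln^2\nu)^{-\alpha/(\alpha+d)}$, with $\alpha=3$ if $\Sigma$ is polyhedral, and with $\alpha=\alpha_d$ if $\Sigma$ is semidefinite representable.*

*(b) For every $0<\alpha<\alpha_d$, if $s$ and $m$ are large enough in terms of $\alpha$ and $d$, then $R(\Sigma_m,s)\le C\nu^{-\alpha/(\alpha+d)}$.*

*(c) We have $R(\Sigma,s)\le C(\nu/\ln\nu)^{-s/(s+d)}$ for $\Sigma=\mathcal B_m$ if $s\le3$ and $m\ge2$, and for $\Sigma=\Sigma_m$ if $s\le5$ and $m\ge4$. For the cone of all polynomials nonnegative on $\Delta$, it holds whenever $s\le m+1$.*

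No estimator has worst-case risk below $c\nu^{-s/(s+d)}$; compare [3]. Indeed, take $h^{s+d}\asymp1/\nu$, and let $\lambda$ be, independently in each cell, either zero or a bump of height $ch^s$. A bump produces no arrival with probability at least $c$, so each cell contributes $c/\nu$ to the Bayes risk. Thus part (c) gives the minimax rate up to a logarithm, and by part (a) polyhedral cones miss it for every $s>3$.

Define the approximation error
$$E(\Sigma,n,s)=\sup_{\lambda\in\mathcal F_s}\ \inf_{g\in\mathcal P(\Sigma,n)}\|g-\lambda\|_1,$$
and define $E_H\le E$ in the same way with $H^2$ in place of the $L^1$ distance. The upper bound below uses a standard convexity argument, as in [10].

**Lemma 2.** *If $\Sigma$ is admissible and $n^d\le\nu$, then*
$$\max\Big\{E_H,\ \frac{c\,n^d}{\nu\ln^2\nu}\Big\}\le\sup_{\lambda\in\mathcal F_s}\mathbb E\,H^2(\hat\lambda,\lambda)\le C\Big(E+\frac{n^d\ln\nu}\nu\Big).$$

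*Proof.* Write $Z(\psi)=\nu^{-1}\sum_i\psi(x_i)-\int\psi\lambda$. Optimality under scaling gives $\int\hat\lambda=N/\nu$, as in [12, Lemma 1].

For the upper bound, choose $g^*\in\mathcal P(\Sigma,n)$ with $g^*\ge1/\nu$ and $b:=\|g^*-\lambda\|_1\le E+2/\nu$. For $g\ge0$ let $\psi_g=2(g-g^*)/(g+g^*)\in[-2,2]$. Put $\psi=\psi_{\hat\lambda}$, $\bar g=(\hat\lambda+g^*)/2$, and $V=\int\psi^2\bar g\ge2H^2(\hat\lambda,g^*)$.

By concavity, the derivative of $\mathcal L$ at $\bar g$ in the direction $\hat\lambda-g^*$ is nonnegative. Since $\int\psi g^*=\int(\hat\lambda-g^*)-V/2$, this gives $V/2\le Z(\psi)+2b$. Also $\int\psi^2\lambda\le2V+4b$. Hence
$$V/4\le Y(\psi)+3b,\qquad\text{where }Y(\psi)=Z(\psi)-\tfrac18\int\psi^2\lambda .$$
For fixed $g$, the exponential formula for Poisson processes gives $\mathbb E\exp(\nu Y(\psi_g)/8)\le1$.

If $N\le3\nu$, then $\|\hat\lambda\|_\infty\le C\nu$. The members of $\mathcal P(\Sigma,n)$ with this bound have a uniform $\nu^{-2}$-net of size at most $\nu^{Cn^d}$. The map $g\mapsto\psi_g$ is $4\nu$-Lipschitz, so passing to the net changes $Y$ by $O(1/\nu)$. The expected maximum of $Y_+$ over the net is $O(n^d\ln\nu/\nu)$. The event $N>3\nu$ contributes $O(e^{-c\nu})$ to the risk, because $H^2(\hat\lambda,\lambda)\le1+N/\nu$. The triangle inequality for $H$ now gives the upper bound.

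The lower bound $E_H$ is immediate. For the other one take $\lambda=1$, and put $\sigma^2=n^d/\nu\le1$. Each $n^dZ(B_j)$ is a centered Poisson sum with variance comparable to $\sigma^2$ and jumps at most $\sigma$. Its second and fourth moments show that its mean absolute value is at least $c\sigma$. By Bernstein's inequality, $M=\max_jn^d|Z(B_j)|$ satisfies $(\mathbb EM^4)^{1/4}\le C\sigma\ln\nu$.

The spline $g=1+\tau\sum_j\operatorname{sign}(Z(B_j))B_j$ is feasible for $0\le\tau\le1/2$. With $\tau$ a small multiple of $\sigma$, the inequality $\ln(1+t)\ge t-t^2$ gives
$$\mathbb E[\mathcal L(\hat\lambda)-\mathcal L(1)]\ge\mathbb E[\mathcal L(g)-\mathcal L(1)]\ge c\tau\sigma-\tau^2\ge c'\sigma^2 .$$
On the other hand, concavity and the $L^1$ stability of B-splines give
$$\mathcal L(\hat\lambda)-\mathcal L(1)\le Z(\hat\lambda-1)\le CM\|\hat\lambda-1\|_1\le CM\big(1+\sqrt{N/\nu}\big)H(\hat\lambda,1).$$
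By the Cauchy–Schwarz inequality, $\mathbb EH^2(\hat\lambda,1)\ge c\sigma^2/\ln^2\nu$. □

## 3. Approximation by piecewise weighted-sum-of-squares splines

Theorem 1 follows from Lemma 2 and the next theorem by optimizing over $n$.

**Theorem 3.** *Let $\Sigma$ be admissible.*

*(a) For every $s$ we have $E_H(\Sigma,n,s)\ge ch^3$ if $\Sigma$ is polyhedral, and $E_H(\Sigma,n,s)\ge ch^{\alpha_d}$ if $\Sigma$ is semidefinite representable.*

*(b) For every $\alpha<\alpha_d$, if $s$ and $m$ are large enough in terms of $\alpha$ and $d$, then $E(\Sigma_m,n,s)\le Ch^\alpha$.*

*(c) In the cases listed in Theorem 1(c), $E(\Sigma,n,s)\le Ch^s$.*

3.1. **The lower bounds.** Scheiderer [16, Corollary 4.25] proved that the cones of nonnegative ternary sextic forms and of nonnegative quaternary quartic forms are not semidefinite representable.

*Proof of Theorem 3(a).* Let $(k,l)=(1,2)$ in the polyhedral case. Otherwise let $(k,l)=(2,6)$ if $d=2$, and $(k,l)=(3,4)$ if $d\ge3$. Let $\mathcal N$ be the cone of everywhere nonnegative polynomials of total degree at most $l$ in $x'=(x_1,\dots,x_k)$.

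Suppose that $\mathcal N\subseteq\Sigma$. Intersect $\Sigma$ with the polynomials of degree at most $l$ in $x'$, and homogenize. The resulting cone contains all nonnegative forms, and its members are nonnegative on a fixed open subset of the sphere. Finitely many rotations of that subset cover the sphere. So the cone of nonnegative forms is a finite intersection of rotated copies of a linear section of $\Sigma$. This contradicts Scheiderer's theorem or, in the polyhedral case, the fact that the nonnegative binary quadratic forms are a circular cone.

Take $M\in\mathcal N\setminus\Sigma$. Since $\Sigma$ is closed and Hellinger convergence implies $L^1$ convergence, $\inf_{p\in\Sigma}H^2(p,M)>0$. The polynomial $h^lM(x'/h)$ has coefficients bounded independently of $h$. Multiplying it by a fixed cutoff function, equal to a small positive constant on $\Delta$, gives a member of $\mathcal F_s$. Each of the $h^{k-d}$ cells with $x'\in[0,h]^k$ contributes at least $ch^{l+d}$ to its error. The total is $ch^{k+l}$. □

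3.2. **Reduction to the pieces.** Define the *deficit* of a polynomial $p$ by
$$\operatorname{def}(p)=\min\{t\ge0:p+t\in\Sigma\}.$$
Since $1$ is an interior point of $\mathcal B_m$, every polynomial $p$ of degree at most $m$ in each variable satisfies
$$p+C\|p\|_{L^\infty(\Delta)}\in\Sigma.\tag1$$
For $\lambda\in\mathcal F_s$ there is an unconstrained spline $q$ with $\|q-\lambda\|_\infty\le Ch^{\min(s,m+1)}$ [17, Chapter 12]. Let $q_Q$ be its scaled piece on the cell $Q$, and let $\beta_j$ be the largest deficit of the pieces in the support of $B_j$. Then $g=q+\sum_j\beta_jB_j$ belongs to $\mathcal P(\Sigma,n)$, and
$$\|g-\lambda\|_1\le Ch^{\min(s,m+1)}+C\sum_Qh^d\operatorname{def}(q_Q).\tag2$$
It remains to bound the average deficit.

3.3. **Arrival rates of low smoothness.** The next lemma is a finite-dimensional counterpart of the Fefferman–Phong theorem [9], by which nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions.

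**Lemma 4.** *There is an $R_0=R_0(d)\ge1$ such that every polynomial of total degree at most three that is nonnegative on $[-R_0,R_0]^d$ belongs to $\Sigma_4$.*

*Proof.* Let $L$ be a linear functional that is nonnegative on $\Sigma_4$, with $L(1)=1$. By separation, it suffices to represent $L$ on cubics by a measure supported in $[-R_0,R_0]^d$.

The mean $(L(x_i))_i$ lies in $\Delta$. Choose orthonormal coordinates $z_i$ centered there, such that the covariance matrix $\Gamma=(L(z_iz_j))$ is diagonal, with entries $\sigma_1^2\ge\dots\ge\sigma_d^2$. The polynomial $C-z_i^2$ is a nonnegative combination of squares of affine functions and of the weights $x_j(1-x_j)$. Hence $\sigma_i\le C$ and $L(z_i^2z_j^2)\le C\sigma_j^2$. By the Cauchy–Schwarz inequality, $|L(z_iz_jz_k)|\le C\sigma_j\sigma_k$.

For $i\le j\le k$ with $\sigma_k>0$, polarization writes $\sigma_j\sigma_k\theta_i\theta_j\theta_k$ as $\sigma_i^2$ times a combination, with bounded nonnegative coefficients, of the cubes of
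$$\pm\theta_i\pm(\sigma_j/\sigma_i)\theta_j\pm(\sigma_k/\sigma_i)\theta_k .$$
Consequently
$$L(\langle\theta,z\rangle^3)=\sum_\iota\tau_\iota\langle\theta,a_\iota\rangle^3$$
with boundedly many terms, where $0\le\tau_\iota\le C$, $|a_\iota|\le3$ and $\tau_\iota a_\iota a_\iota^{\mathrm T}\preceq C\Gamma$.

Fix a bounded random variable $\zeta$ with mean zero and third moment one. Give the law of $K\zeta a_\iota$ the weight $\tau_\iota/K^3$. The sum of these measures has the required first and third moments. For large $K=K(d)$, its mass is at most $1/2$ and its second moment matrix is at most $\Gamma/2$. The remaining mass and second moments are supplied by a symmetric measure of bounded support. □

For $l\in\{2,4\}$ and a cell $Q$, let $Q^*$ be the image of $[-R_0,R_0]^d$ under the scaling of $\Delta$ to $Q$. Put $A_Q=\max_{Q^*}|D^l\lambda|$ and $\mu_Q=\min_{Q^*}\lambda$.

**Lemma 5.** *For $\lambda\in\mathcal F_{l+1}$ and every fixed $C_0$,*
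$$\sum_Qh^d\,(C_0h^lA_Q-\mu_Q)_+\le Ch^{l+1}.$$

*Proof.* We choose a large constant $K$, and then a much larger $K_1$. Cells with $A_Q\le K_1h$ contribute $O(h^{l+1})$. Call $Q$ *active* if $A_Q>K_1h$ and $\mu_Q<C_0h^lA_Q$. We must show that $\sum_{Q\text{ active}}h^dA_Q\le Ch$.

Let $z$ minimize $\lambda$ on $Q^*$ for an active cell, and let $T$ be the Taylor polynomial of degree $l$ of $v\mapsto\lambda(z+Khv)$. Then $\|T\|\ge cA_Q(Kh)^l$. So both $T(0)$ and the Taylor remainder on $|v|\le2$ are arbitrarily small fractions of $\|T\|$.

Fix a finite subset $\mathcal V$ of the unit ball on which no nonzero polynomial of degree at most $3l$ vanishes identically. Apply the equivalence of norms to the product of $T(v)$, $T(-v)$ and the leading form of $T$. This gives $v\in\mathcal V$ with
$$|T(\pm v)|\ge c\|T\|,\qquad|\partial_v^l\lambda(z)|\ge cA_Q ,$$
where $c$ does not depend on $K$. As $\lambda\ge0$, both values $T(\pm v)$ are positive. Therefore $\lambda(x\pm Khv)>\lambda(x)$ for all $x$ in a ball of radius $ch$ about $z$. The segment from $x-Khv$ to $x+Khv$ thus contains a zero $\zeta$ of $\partial_v\lambda$, and $|\partial_v^l\lambda(\zeta)|\ge cA_Q$.

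On a bounded segment parallel to $v$, any $l$ zeros of $\partial_v\lambda$ enclose a zero of the Lipschitz function $\partial_v^l\lambda$, by Rolle's theorem. Hence the sum of $|\partial_v^l\lambda(\zeta)|$ over the zeros $\zeta$ on the segment is bounded. The balls above have bounded overlap. Integrating over them, first along lines parallel to $v$, and summing over $v\in\mathcal V$ gives the required bound. □

*Proof of Theorem 3(c).* For the cone of all nonnegative polynomials, every deficit is at most $\|q-\lambda\|_\infty$. Otherwise let $l=2$ for $\mathcal B_m$ and $l=4$ for $\Sigma_m$. In both cases $\Sigma$ contains every polynomial of total degree less than $l$ that is nonnegative on $[-R_0,R_0]^d$.

If $s\le l$, apply this and (1) to the Taylor polynomial of $\lambda$ of degree $s-1$. We get $\operatorname{def}(q_Q)\le Ch^s$. If $s=l+1$, the Taylor polynomial of degree $l-1$ gives
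$$\operatorname{def}(q_Q)\le(Ch^lA_Q-\mu_Q)_++Ch^{l+1}.$$
Now use Lemma 5 and (2). □

3.4. **Comparison with uniform approximation.** De Boor and Daniel [7] showed that splines with nonnegative B-spline coefficients have uniform approximation order two. Allen and Kirby [2] study related constraints in the Bernstein basis. Likelihood estimation depends on the average error instead, and this is smaller because certificates fail on few cells. Lemma 5 gains one order because the failures lie near a hypersurface. For Theorem 3(b) we show that the failures of sums of squares lie near a set of codimension two, and the largest ones near a set of codimension three. To our knowledge, neither this localization nor the resulting exponents have appeared before.

## 4. Sums of squares in two variables

Let $\mathcal N_{d,s}$ be the set of polynomials of total degree at most $s$ that are nonnegative on $\mathbb R^d$ and have coefficients in $[-1,1]$. Define
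$$e_D(P,x,h)=\min_\sigma\ \max_{\|y-x\|_\infty\le h}|P(y)-\sigma(y)|,$$
where $\sigma$ ranges over sums of squares of polynomials of total degree at most $D$.

**Proposition 6.** *For every $s$ and $\varepsilon>0$ there are $D$ and $C$ such that $e_D(P,0,h)\le Ch^{6-\varepsilon}$ for all $P\in\mathcal N_{2,s}$ and $0<h\le1$.*

We reduce $P$ to a quartic in one variable, and then fit a polynomial between two roots of its cubic resolvent. The resolvent also underlies the proof of Hilbert's theorem on ternary quartics in [13].

4.1. **Some terminology.** Let $F\ne0$ be a polynomial of bounded degree with bounded coefficients, nonnegative on the unit ball. Let $\|F_j\|$ be the maximum modulus of its homogeneous part of degree $j$ on the unit sphere. Fix a large constant $K$. A radius $r\le1$ is *regular of order $j$* if $r^j\|F_j\|\ge Kr^i\|F_i\|$ for all $i\ne j$.

The order is even, by nonnegativity, and it is nondecreasing in $r$. Each pair of indices excludes an interval of logarithmic length at most $2\ln K$. So every interval $[r,Cr]\subseteq(0,1]$ contains a regular radius. At a regular radius of order at least six,
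$$\max_ir^i\|F_i\|\le Cr^6.\tag3$$
The same holds at the largest regular radius of order at most four, because that radius is comparable either to $1$ or to a regular radius of order at least six.

Next, let $I$ and $J$ be univariate polynomials such that $t^3-I(x)t+J(x)$ has real roots $r_1(x)\le r_2(x)\le r_3(x)$ on an interval. Then
$$|r_i|\le2\sqrt I,\qquad|J|\le I^{3/2},\qquad r_2\le\sqrt{I/3}\le r_3 .$$
For a polynomial $\xi=\sum_j\xi_jx^j$, put $G=\xi^3-I\xi+J$. Call $x$ *high* if $\xi(x)>r_3(x)$, and *low* if $\xi(x)<r_2(x)$. We say that $\xi$ *alternates* at an increasing sequence of points if they are alternately high and low.

The *violation* of $\xi$ on a compact interval is the largest distance from $\xi(x)$ to $[r_2(x),r_3(x)]$. Suppose that the least violation $v$ among polynomials of degree at most $D$ is positive. Then, by Chebyshev's alternation argument, a minimizer alternates at $D+2$ points, with distance exactly $v$ at each.

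By Rellich's theorem [14], the roots can be relabeled as real analytic functions $\rho_i$. Since $G=\prod_i(\xi-\rho_i)$, we obtain the following rule, in which zeros are counted with multiplicity.

*Counting rule.* If $\xi$ is strictly above $p$ roots at one point and strictly below $q$ roots at another, then $G$ has at least $p+q-3$ zeros strictly between them.

In particular, $G$ has at least two zeros between a high point and a low point.

4.2. **Fitting a polynomial between two roots.**

**Lemma 7.** *Let $I,J$ have bounded degrees and coefficients, and let the roots be real on $[-1,1]$. Given $0<\varepsilon<1$, there are $D$ and $C$ such that, for every $0<\ell\le1$, some polynomial of degree at most $D$ has a violation $v$ on $[-\ell,\ell]$ satisfying*
$$v\Big(v+\max_{[-\ell,\ell]}\sqrt I\Big)\le C\ell^{6-6\varepsilon}.$$

*Proof.* We may assume that $I\ne0$ and that $\ell$ is small. Choose a regular radius $\mu\asymp\ell^{1-\varepsilon}$ for $I$. If its order is at least six, take $\xi=0$ and use (3). If its order is zero, then $\sqrt{I/3}$ is holomorphic and bounded on $|x|\le\mu$. Its Taylor polynomial has violation $O(\ell^{\varepsilon D})$, which suffices for large $D$. Two cases remain.

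*Order two.* Rescale $x$ by $\mu$, and rescale the roots so that $I=x^2+O(1/K)$ coefficientwise. The interval becomes $[-\ell',\ell']$ with $\ell'=\ell/\mu$. As $\ell$ is small, $\ell'\le1/K$ and the roots are real on $[-K,K]$.

Suppose a polynomial $\xi$ of degree at most $D$ alternates at three points of the interval and has $\max_{j\ge2}|\xi_j|\le1$. It then agrees at two points with the uniformly Lipschitz function $\sqrt{I/3}$. Thus $\xi_1$ is bounded, and $\xi_0\to0$ as $K\to\infty$.

Let $\xi$ minimize the violation in degree $D\ge2$, with $v>0$. We claim that $\max_{j\ge2}|\xi_j|\le1$ if $K$ is large in terms of $D$. Given this, $G$ has bounded coefficients and $2D+2$ zeros in the interval. At a high point we get $v^3\le G\le C(\ell')^{2D+2}$, which suffices for large $D$.

Suppose the claim fails along a sequence with $K\to\infty$. We lower the degree continuously. If $\xi$ has degree at most $k$ and alternates at $k+2$ points, discard the first or the last point so that the last remaining point is high if $\xi_k<0$, and low if $\xi_k>0$. Denote the remaining points by $x_0<\dots<x_k$. The polynomials
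$$\xi-\tau\xi_k\prod_{i<k}(x-x_i),\qquad0\le\tau\le1,$$
alternate at these points, and the last of them has degree at most $k-1$. Carry this out for $k=D,\dots,2$, and stop when $\max_{j\ge2}|\xi_j|=1$.

Along a subsequence, the stage $k$ at which we stop is constant, and
$$\xi\to bx+\psi,\qquad I\to x^2,\qquad J\to j_0x^3 .$$
Here $\psi$ has a zero of order $w$ at the origin, with $2\le w\le k$. The form of the last limit follows from $|J|\le I^{3/2}$ on $[-K,K]$. The limiting roots are $\beta_ix$, where the $\beta_i$ are the roots of $t^3-t+j_0$. Let $p\le2$ be the number of them that equal $b$.

The limit of $G$ vanishes at the origin to order $Z=3-p+pw$. So for a small fixed $X>0$, eventually $G$ has at most $Z$ zeros in $[-X,X]$. Alternation gives $Z\ge2k$. This forces $p\ge1$, $w=k$ and $Z=2k+p-1$.

Since $w=k$, at each endpoint $\pm X$ the value of $\psi$ is negative if the nearest alternation point is high, and positive if it is low. At one of the endpoints, $bx$ is larger than the smallest limiting root. There $\xi$ is below at least $p$ roots in the first case, and above at least $p+1$ roots in the second. The counting rule gives $p$ further zeros. Thus $Z\ge2k+p$, a contradiction.

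*Order four.* Let $\Lambda\ge\mu$ be the largest regular radius of order four, and put $\gamma=\mu/\Lambda$. By (3), the coefficient $I_4$ is at most $C\Lambda^2$. Rescale $x$ by $\mu$ and the roots by $\mu^2\sqrt{I_4}$. The roots are now real on $|x|\le1/\gamma$, and the coefficients satisfy
$$I_4=1,\qquad|I_j|\le C\gamma^{(j-4)_+},\qquad|J_j|\le C\gamma^{(j-6)_+}.\tag4$$
The bounds on $J_j$ follow from $|J|\le I^{3/2}$ on $|x|\le1$ and on $|x|\le1/\gamma$.

It suffices to find a quartic with violation $O(\gamma^2)$ on $[-1,1]$. In the original units, the quantity in the lemma is then $O(\gamma^2\Lambda^2\mu^4)=O(\mu^6)$. We may assume that $\gamma$ is small.

We first show that
$$\text{a cubic }\xi\text{ with bounded coefficients that alternates at five points of }[-1,1]\text{ has }|\xi_3|\le C\gamma.\tag5$$
Otherwise $|\xi_3|/\gamma\to\infty$ along a sequence. Put $T=C_1/|\xi_3|$ with $C_1$ a large constant, so that $T>1$ and $\gamma T\to0$. At one of the points $\pm T$ the cubic is above all three roots, and at the other it is below all three. The five points give eight zeros of $G$, and one of the endpoints gives at least two more. But by (4), the coefficient of $u^9$ in $T^{-6}G(Tu)$ has modulus tending to $C_1^3$, and all higher coefficients tend to zero. By Rolle's theorem, $G$ has at most nine zeros in $[-T,T]$. This proves (5).

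Now let the quartic $\xi$ minimize the violation, with $v>0$. Its coefficients are bounded, and it alternates at six points. Keep five consecutive points $x_0<\dots<x_4$, chosen so that $x_4$ is high if $\xi_4<0$, and low if $\xi_4>0$. Put $\omega=x_4-x_0$. Each of the cubics
$$\xi-\xi_4\prod_{j\ne i}(x-x_j),\qquad i=0,\dots,4,$$
alternates at these points with distance at least $v$. Applying (5) for $i=0$ and $i=4$ gives $|\xi_4|\,\omega\le C\gamma$.

Alternation also survives the addition of $\pm\min\{1,v/(2\omega^3)\}(x-x_0)^3$ to one of these cubics. So (5) gives $v\le C\gamma\omega^3$.

Move the origin to $x_0$. The six points then lie in $[-2,2]$, the bounds in (4) persist with $I_4=1+O(\gamma)$, and the preceding estimates give $|\xi_3|\le C\gamma$.

Suppose that $v/\gamma^2\to\infty$ along a sequence. Then $\gamma\to0$, $v\to0$, $\omega\ge c\gamma^{1/3}$, and $\xi_4\to0$. Change $\xi_4$ by at most $v/32$ so that $|\xi_4|\ge v/32$. This preserves alternation at all six points. With $T=|\xi_4|^{-1/2}$ we have $T\to\infty$ and $\gamma T\to0$. Along a subsequence,
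$$T^{-2}\xi(Tu)\to bu^2\pm u^4,\qquad T^{-4}I(Tu)\to u^4,\qquad T^{-6}J(Tu)\to j_0u^6 .$$
Thus $T^{-6}G(Tu)\to u^6\pi(b\pm u^2)$, where $\pi(t)=t^3-t+j_0$. As $\pi$ has no triple root, the limit vanishes at the origin to order at most ten. For a small fixed $X>0$, eventually $G$ has at most ten zeros in $[-XT,XT]$.

All the limits are even functions. Hence $\xi$ is above the same number $p$ of roots at both endpoints, and below the other $3-p$. Of the first and the last alternation points, one is high and one is low. The counting rule gives at least $10+(3-p)+(p-1)=12$ zeros, a contradiction. □

4.3. **From the resolvent to a sum of squares.** We use the matrix Markov–Lukács theorem [8]. It states that a real symmetric matrix polynomial of degree at most $2D$ that is positive semidefinite on $[-\ell,\ell]$ equals $S_0^{\mathrm T}S_0+(1-x^2/\ell^2)S_1^{\mathrm T}S_1$, for possibly rectangular matrix polynomials $S_0,S_1$ of degree at most $D$.

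*Proof of Proposition 6.* Assume that $P\ne0$. Let $r$ be its largest regular radius of order at most four, and let $j$ be that order. If there is no such radius, or if $r\le Ch$, then $|P|\le Ch^6$ on the square by (3), and we take $\sigma=0$.

Otherwise rescale the variables by $r$, and divide $P$ by $r^j\|P_j\|\le Cr^6$. Put $\eta=Ch/r$, which is small. Since $r\le1$, it suffices to approximate the new polynomial within $O(\eta^{6-12\varepsilon})$ on a ball of radius $\eta$, and then to rename $\varepsilon$.

Rotate the coordinates so that $P_j(0,1)=1$. For complex $|x|\le c$ and $1/2\le|y|\le1$ we have $|P-y^j|\le|y|^j/2$. Rouché's theorem and Weierstrass preparation give $P=UW$ on $|x|\le c$, $|y|\le1$. Here $U$ and $1/U$ are holomorphic and bounded, and $W$ is monic of degree $j$ in $y$, with bounded holomorphic coefficients and all roots in $|y|<1/2$. At real points $U>0$, and $W\ge0$ for real $x$ and all real $y$.

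Move a power of $4+y^2$ from $U$ to $W$ so that $W$ is quartic. A bounded holomorphic shift $Y=y-A(x)$ gives
$$W=Y^4+A_2(x)Y^2+A_1(x)Y+A_0(x).$$
Replace $\sqrt U$, $A$ and the $A_i$ by their Taylor polynomials of degree five, and add $Cx^6$ to $A_0$. This changes $UW$ by $O(\eta^6)$ on the ball. It keeps $W\ge0$ on a fixed strip: for bounded $Y$ because of the added term, and for large $Y$ because $Y^4$ dominates. After a fixed rescaling of $x$, the strip is $|x|\le1$. It remains to approximate $W$ for $|x|\le C\eta$ and bounded $Y$.

For every $u$,
$$W=\Big(Y^2+\frac{A_2-u}2\Big)^2+\begin{pmatrix}Y&1\end{pmatrix}M(u)\begin{pmatrix}Y\\1\end{pmatrix},\qquad M(u)=\begin{pmatrix}u&A_1/2\\A_1/2&A_0-(A_2-u)^2/4\end{pmatrix}.$$
At a fixed $x$, write $W=((Y-a)^2+b_1^2)((Y+a)^2+b_2^2)$ with $b_1,b_2\ge0$. Expansion shows that the monic cubic $-4\det M(u)$ has the roots
$$-4a^2\le0\le(b_1-b_2)^2\le(b_1+b_2)^2 .$$
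If $u$ lies between the two largest roots, then $M(u)\succeq0$. For $u>0$ this follows from the determinant. For $u=0$ we have $b_1=b_2$ and $M(0)=\operatorname{diag}(0,4a^2b_1^2)$.

The substitution $u=t+2A_2/3$ brings the cubic to the form $t^3-It+J$. Since the three roots above lie on both sides of zero and sum to $2A_2$, they and $A_2$ are $O(\sqrt I)$.

Apply Lemma 7 with $\ell=\eta^{1-\varepsilon}$, and put $u=\xi+v+2A_2/3$. On $[-\ell,\ell]$ we have $u=u^*+\tau$ with $u^*$ between the two largest roots and $0\le\tau\le2v$. Moreover,
$$M(u)-M(u^*)=\operatorname{diag}\big(\tau,\ \tau(A_2-u^*)/2-\tau^2/4\big).$$
Hence $M(u)+\operatorname{diag}(0,C\ell^{6-6\varepsilon})\succeq0$ on that interval. By the matrix Markov–Lukács theorem,
$$W+C\ell^{6-6\varepsilon}=\sigma_0+(1-x^2/\ell^2)\sigma_1$$
with sums of squares $\sigma_0,\sigma_1$ of bounded degree. This identity shows that $\sigma_1$ is bounded for $|x|\le C\eta$ and bounded $Y$. Finally, replace $1-x^2/\ell^2$ by the square of a Taylor polynomial of its square root. For a sufficiently high fixed degree, the additional error is $O(\eta^6)$. □

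## 5. A slicing method for multivariate sums of squares

Suppose that a polynomial is close to a sum of squares on each of a family of parallel slices. The squares can be chosen to depend semialgebraically on the slice, and hence smoothly near most slices. There they combine into a certificate in all the variables. Generic smoothness of such choices is used in [16] to rule out semidefinite representations; here it is used to construct them.

5.1. **Semialgebraic preliminaries.** We use the following standard facts [5]. Quantifier elimination and semialgebraic choice preserve bounded complexity, that is, bounded numbers and degrees of the defining polynomials. A set of bounded complexity has boundedly many connected components. A function of bounded complexity has boundedly many intervals of continuity and monotonicity on each line. For every fixed $J$, it is $C^J$ outside a lower-dimensional set of bounded complexity. The next lemma is of a familiar kind; compare [19].

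**Lemma 8.** *Let $\Phi:[0,1]^e\to[-1,1]$ be semialgebraic, and fix $J$ and $\theta>0$. Outside a set of measure $\theta$, every point is the center of a cube of radius $1/C$ on which $\Phi$ is $C^J$, with derivatives bounded by $C$. The constant depends only on $e,J,\theta$ and the complexity of $\Phi$.*

*Proof.* Remove the set where $\Phi$ is not $C^J$. Suppose a derivative of $\Phi$ is bounded by $K$ on a set of bounded complexity. By piecewise monotonicity on coordinate lines, each of its first partial derivatives has absolute integral $O(K)$ over that set.

Markov's inequality and induction on the order give a set of bounded complexity and measure at most $\theta/2$, outside which all derivatives of order at most $J$ are bounded. The boundaries of this set and of $[0,1]^e$ lie in an algebraic hypersurface of bounded degree. The $r$-neighborhood of that hypersurface has measure $O(r)$ in the cube [18]. Take $r$ small. □

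5.2. **The dimension of the exceptional set.**

**Proposition 9.** *Fix $1\le k<d$, $s$, $D_0$ and $0<\varepsilon<1$. There are $D$ and $C$ with the following property. Let $P\in\mathcal N_{d,s}$, $0<h\le1$ and $\rho=h^{1-\varepsilon}$. Suppose that for every $y\in[-1,2]^d$, the restriction of $P$ to each $k$-dimensional coordinate plane through $y$ satisfies $e_{D_0}(\,\cdot\,,y,2\rho)\le\delta$. Then*
$$S=\{x\in\Delta:e_D(P,x,h)>\delta+h^9\}$$
*can be covered by $C\rho^{k+1-d}$ cubes of side $\rho$.*

*Proof.* Put $J=\lceil10/\varepsilon\rceil$ and $D=D_0+J$. The set $S$ has bounded complexity. Let $\theta=\theta(d)>0$ be small. We may assume that $h$ is small.

Consider a cube $Q=Q'\times Q''$ of the grid of side $\rho$ that meets $\Delta$. Here $Q''$ is spanned by any $k$ of the coordinates, and has center $y_0$. For each $t\in Q'$, choose a best sum-of-squares approximation
$$\sum_ip_i\big(t,(y-y_0)/\rho\big)^2$$
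to $P(t,\cdot)$ on $\|y-y_0\|_\infty\le2\rho$, with a fixed number of polynomials $p_i(t,\cdot)$ of degree at most $D_0$. Its error is at most $\delta$. The coefficients of the $p_i$ are bounded, since a best approximation is no worse than zero. We choose them as semialgebraic functions of $t$ of bounded complexity.

Apply Lemma 8 to these coefficients, with $Q'$ scaled to the unit cube. For $t_0$ outside a subset of $Q'$ of relative measure $\theta$, replace the coefficients by their Taylor polynomials of degree $J-1$ at $t_0$. For $\|t-t_0\|_\infty\le h$, this changes the sum of squares by $O((h/\rho)^J)\le h^9$. Hence $S$ contains no point $(t_0,y)$ with $y\in Q''$. We have shown that
$$\text{every coordinate projection of }S\cap Q\text{ to }\mathbb R^{d-k}\text{ has measure at most }\theta\rho^{d-k}.\tag6$$

We pass to a global bound by a grid argument in the manner of Vitushkin; see [19]. Let $M$ be the number of closed grid cubes that meet $S$. Shift the grid uniformly at random. At least $3^{-d}M$ of the shifted cubes meet $S$, and they are of two kinds.

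Cubes of the first kind have a $k$-dimensional face that meets $S$. By (6), their expected number is at most $C_d\theta M$, where $C_d$ depends only on $d$.

For any other cube, take a face $F$ of least dimension $j$ that meets $S$. Then $j>k$, and the relative boundary of $F$ misses $S$. So the relative interior of $F$ contains a connected component of the intersection of $S$ with the plane of $F$. There are $O(\rho^{j-d})$ such planes meeting $\Delta$, and each has boundedly many components. Hence there are $O(\rho^{k+1-d})$ cubes of the second kind.

Thus $3^{-d}M\le C_d\theta M+C\rho^{k+1-d}$. For small $\theta$ this proves the claim. □

5.3. **The average deficit.**

*Proof of Theorem 3(b).* Fix a small $\varepsilon>0$ and an even integer $s\ge9/\varepsilon$. Larger values of $s$ only shrink $\mathcal F_s$. We may assume that $h$ is small. Put $\rho=h^{1-\varepsilon}$, take $m\ge8$, and let $q$ be the spline from Section 3.2, so that $\|q-\lambda\|_\infty\le Ch^9$.

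Group the cells into $O(h^{-\varepsilon d})$ blocks of diameter $O(h^\varepsilon)$. In a block choose a point $x_0$, and let $P$ be the Taylor polynomial of $\lambda$ of degree $s-1$ at $x_0$, plus $C|x-x_0|^s$. Then $P\ge\lambda\ge0$ on $\mathbb R^d$, and $|P-\lambda|\le Ch^9$ on the block. A fixed multiple of $P$ belongs to $\mathcal N_{d,s}$.

Let $D$ be the largest degree required by the applications of Propositions 6 and 9 below, and take $m\ge2D$. For a cell $Q$ of the block with center $x_Q$, (1) and Lemma 4 give the two bounds
$$\operatorname{def}(q_Q)\le C\big(e_D(P,x_Q,h)+h^9\big),\qquad\operatorname{def}(q_Q)\le Ch^4 .\tag7$$

Nonnegative univariate polynomials are sums of squares, so Proposition 9 applies with $k=1$ and $\delta=0$. The deficit is therefore $O(h^9)$, except on cells of total volume $O(\rho^2)$.

If $d=2$, Proposition 6 bounds the deficit of the exceptional cells by $Ch^{6-\varepsilon}$. The block then contributes at most
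$$C(h^9+\rho^2h^{6-\varepsilon})\le Ch^{8-3\varepsilon}$$
to the sum in (2).

If $d\ge3$, Proposition 6 allows a second application of Proposition 9, with $k=2$ and $\delta=C\rho^{6-\varepsilon}$. The deficit is therefore $O(\rho^{6-\varepsilon})$, except on cells of total volume $O(\rho^3)$. On those cells we use the second bound in (7). The block contributes at most
$$C(h^9+\rho^2\rho^{6-\varepsilon}+\rho^3h^4)\le Ch^{7-3\varepsilon}.$$

Summing over the blocks gives $E(\Sigma_m,n,s)\le Ch^{\alpha_d-(d+3)\varepsilon}$. Since $\varepsilon$ is arbitrarily small, the proof of Theorem 3 is complete, and with it the proof of Theorem 1. □

## 6. Conclusion

The polyhedral and the WSOS estimators of [12] differ by a power of the exposure when the arrival rate may vanish. In two variables, as in a model with one time and one location coordinate, the limiting exponent of the squared Hellinger risk is $3/5$ for polyhedral cones and $4/5$ for WSOS cones. A gap is already present for splines of degree four and rates with four or five derivatives. In every dimension $d\ge2$, the standard WSOS cones approach the best exponent available to any fixed semidefinite description of the pieces.

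Several questions remain. The smoothness and the degree in Theorem 1(b) grow as $\alpha$ approaches $\alpha_d$. In particular, we have not determined the largest $s$ for which the WSOS estimator attains the minimax exponent; our results place it between $5$ and $\alpha_d$. The upper bounds also use nonnegativity of the rate beyond $\Delta$, so they do not cover zeros on the boundary that admit no smooth nonnegative extension. Rounded arrivals and adaptive subdivisions are not treated. The latter are of particular interest, because Proposition 9 shows that the certificates need refinement only near a set of codimension two.

## References

1. F. Alizadeh, J. Eckstein, N. Noyan, and G. Rudolf, *Arrival rate approximation by nonnegative cubic splines*, Operations Research **56** (2008), 140–156.
2. L. Allen and R. C. Kirby, *Bounds-constrained polynomial approximation using the Bernstein basis*, arXiv:2104.11819, 2021.
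3. L. Birgé, *On estimating a density using Hellinger distance and some other strange facts*, Probability Theory and Related Fields **71** (1986), 271–291.
4. A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.
5. J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.
6. J.-M. Bony, F. Broglia, F. Colombini, and L. Pernazza, *Nonnegative functions as squares or sums of squares*, Journal of Functional Analysis **232** (2006), 137–147.
7. C. de Boor and J. W. Daniel, *Splines with nonnegative B-spline coefficients*, Mathematics of Computation **28** (1974), 565–568.
8. H. Dette and W. J. Studden, *Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$*, Linear Algebra and its Applications **345** (2002), 169–193.
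9. C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proceedings of the National Academy of Sciences USA **75** (1978), 4673–4674.
10. S. van de Geer, *Hellinger-consistency of certain nonparametric maximum likelihood estimators*, Annals of Statistics **21** (1993), 14–44.
11. U. Marteau-Ferey, F. Bach, and A. Rudi, *Second order conditions to decompose smooth functions as sums of squares*, SIAM Journal on Optimization **34** (2024), 616–641.
12. D. Papp and F. Alizadeh, *Multivariate arrival rate estimation by sum-of-squares polynomial splines and decomposition*, manuscript, May 2011.
13. A. Pfister and C. Scheiderer, *An elementary proof of Hilbert's theorem on ternary quartics*, Journal of Algebra **371** (2012), 1–25.
14. F. Rellich, *Störungstheorie der Spektralzerlegung, I*, Mathematische Annalen **113** (1937), 600–619.
15. A. Rudi and C. Ciliberto, *PSD representations for effective probability models*, arXiv:2106.16116, 2021.
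16. C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 26–44.
17. L. L. Schumaker, *Spline functions: Basic theory*, Wiley-Interscience, 1981.
18. R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific Journal of Mathematics **159** (1993), 177–184.
19. Y. Yomdin and G. Comte, *Tame geometry with application in smooth analysis*, Lecture Notes in Mathematics, vol. 1834, Springer, 2004.
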